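\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fid}{\mathsf{F}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{An Optimal Quantum Algorithm for Hebb's Learning Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebb's rule builds the weight matrix $W$ of a Hopfield network from a matrix $X$ of $P$ patterns on $N$ neurons. We ask how many calls to a circuit preparing the quantum state $|X\rangle$ are needed to obtain $|W\rangle$. For $P\le N$ random binary patterns, amplitude amplification uses order $P$ calls. We show that the true cost is $\Theta(P^{2/3})$, and that it is $\Theta(\min\{P^{2/3},\sqrt{PN}\})$ for arbitrary $P$. For real patterns of effective rank $r\le P\le N$, with $r$ above an absolute constant, the worst-case cost is $\Theta((rP)^{1/3})$. The upper bounds come from a new algorithm that multiplies any two amplitude-encoded matrices. It lowers the dependence on the inner dimension from a square root to a cube root. For binary patterns, the saving also holds for the running time with random access gates, up to logarithmic factors.
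\end{abstract}

\section{Introduction}

The Hopfield network \cite{hopfield} is a basic model of associative memory. Its training by Hebb's rule is a single matrix product: if the rows of a $P\times N$ matrix $X$ are the patterns, then the weight matrix $W$ is $X^TX/P$ with the diagonal removed. A quantum computer can hold either matrix in the amplitudes of logarithmically many qubits. Hebb's rule is therefore a simple test of whether a network can be trained directly on such an encoding.

In \cite{rebentrost}, Rebentrost et al.\ represented the weights by a density matrix and used it as a Hamiltonian. In \cite[Section 6]{shao}, Shao proposed to keep both the patterns and the weights as pure states, and considered the task of obtaining $|W\rangle$ from $|X\rangle$ alone. The procedure given there has stated cost $O(\log(PN)/\epsilon)$, and its output contains $|W\rangle$ as one component. Neither the required precision $\epsilon$ nor the cost of isolating that component is estimated.

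In \cite{shao-mm}, Shao multiplied matrices under the stronger assumption that each row and column can be prepared on demand. Other circuits for matrices stored as states appear in \cite{moryosef,antonioli}. When only the two states $|A\rangle$ and $|B\rangle$ can be prepared, the best general method that we know of is entanglement swapping \cite{zukowski} with amplitude amplification \cite{bhmt}. It uses $O(\sqrt d/\mu)$ preparations, where $d$ is the inner dimension and $\mu=\|AB\|_F/\|A\|_F\|B\|_F$. For Hebb's rule on random patterns this is $O(P)$.

In this paper we ask what the passage from $|X\rangle$ to $|W\rangle$ must cost. We first show that amplitude amplification is not optimal, since $|AB\rangle$ can be obtained with
\[
O\big(d^{1/3}\mu^{-2/3}+\mu^{-1}\big)
\]
preparations (Theorem \ref{thm:mult}). We then prove matching lower bounds for Hebb's rule (Theorems \ref{thm:random} and \ref{thm:rank}). The table gives the number of preparations at constant fidelity. The effective rank $r$ is defined in (\ref{eq:rank}), and $N$ and $r$ are assumed to exceed absolute constants.
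\begin{center}
\begin{tabular}{lcc}
\hline
Patterns & Amplitude amplification & This paper\\
\hline
random binary, $P\le N$ & $O(P)$ & $\Theta(P^{2/3})$\\
random binary, $P>N$ & $O(\sqrt{PN})$ & $\Theta(\min\{P^{2/3},\sqrt{PN}\})$\\
real, $r\le P\le N$ & $O(\sqrt{rP})$ & $\Theta((rP)^{1/3})$\\
\hline
\end{tabular}
\end{center}
Thus the number of preparations can be independent of the number of neurons, but it cannot be polylogarithmic in the number of patterns.

The main tool is a parallel Bell projection. We take $k$ copies of each input and test all $k^2$ pairs in one measurement, although the individual tests do not commute. The use of many ports comes from port-based teleportation \cite{ishizaka}. The balance between storing $k$ copies and reflecting about them in $\sqrt k$ steps comes from the algorithm for element distinctness \cite{ambainis}. Our lower bounds keep the random input in superposition, as in Zhandry's recording method \cite{zhandry}. The closest earlier lower bound that we know of is due to Tang, Wright and Zhandry \cite{twz}. They show that $\Omega(D^{1/4})$ queries are needed to tell real states from complex states in dimension $D$.

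Section \ref{sec:bell} constructs the parallel Bell projection, and Section \ref{sec:amp} turns it into a multiplication algorithm. Section \ref{sec:hebb} applies this algorithm to Hebb's rule and bounds its running time. Section \ref{sec:lower} contains the lower bounds.

\medskip\noindent
{\bf Notation.} We write $\vc(M)=\sum M_{ij}|i,j\rangle$ and $|M\rangle=\vc(M)/\|M\|_F$. Bold letters are unnormalized vectors, and $|v\rangle=\bv/\|\bv\|$. For an operator, $\|\cdot\|$ is the operator norm. A \emph{preparation} of $|v\rangle$ is a unitary $U$, possibly on a larger space, that maps a fixed known state to $|v\rangle$. A \emph{query} is one use of controlled $U$ or $U^\dag$. An algorithm must work for every preparation and has no other access to its input. The \emph{fidelity} of an output $\rho$ with $|v\rangle$ is $\langle v|\rho|v\rangle$.

\section{Bell projection in parallel}
\label{sec:bell}

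Let $A\in\C^{m\times d}$ and $B\in\C^{d\times n}$ have Frobenius norm 1. We call the $d$-dimensional register of $|A\rangle$ or $|B\rangle$ the inner register, and the other one the outer register. Let $\Phi$ be the projector onto $|\phi\rangle=d^{-1/2}\sum_j|j,j\rangle$ on the two inner registers. Let $\Lambda$ be any known projector on the two outer registers; later it will remove the diagonal of the weight matrix. Then
\begin{equation}\label{eq:bell}
(\Lambda\otimes\Phi)|A\rangle|B\rangle=d^{-1/2}\,\bv\otimes|\phi\rangle,
\qquad \bv:=\Lambda\vc(AB).
\end{equation}
A single pair therefore yields $|v\rangle$ with probability $\|\bv\|^2/d$. We want to gain a factor $k^2$ from $k$ copies of each state.

We need two standard facts. First, on three registers $\Phi_{01}\Phi_{02}\Phi_{01}=d^{-2}\Phi_{01}$, so
\begin{equation}\label{eq:overlap}
\|\Phi_{01}\Phi_{02}\|=1/d.
\end{equation}
Second, any finite family of projectors $Q_e$ satisfies
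\begin{equation}\label{eq:gram}
\Big\|\sum_e Q_e\Big\|\le 1+\max_e\sum_{f\ne e}\|Q_eQ_f\|.
\end{equation}
Indeed, $\sum_eQ_e$ has the same norm as the block Gram matrix $(Q_eQ_f)_{e,f}$. That norm is at most the largest row sum of the symmetric matrix $(\|Q_eQ_f\|)_{e,f}$.

Now assume $k-1\le d/4$ and take $|A\rangle^{\otimes k}|B\rangle^{\otimes k}$. For a pair $e=(s,t)$, let $F_e$ be $\Lambda\otimes\Phi$ acting on copy $s$ of $|A\rangle$ and copy $t$ of $|B\rangle$. Two different pairs are \emph{adjacent} if they share a copy, and \emph{disjoint} otherwise. Projectors of disjoint pairs commute. For adjacent pairs, $\|F_eF_f\|\le1/d$ by (\ref{eq:overlap}).

Let $\Pi_e$ project onto the common kernel of all $F_f$ with $f$ disjoint from $e$. It acts only on the $2k-2$ copies outside $e$, so $Q_e=F_e\Pi_e$ is a projector. We have $Q_eQ_f=0$ for disjoint pairs, and $\|Q_eQ_f\|=\|\Pi_eF_eF_f\Pi_f\|\le1/d$ for adjacent pairs. Each pair is adjacent to $2(k-1)$ others, so (\ref{eq:gram}) gives $\|\sum_eQ_e\|\le3/2$. Hence
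\[
\sqrt{2/3}\,\sum_e|e\rangle\otimes Q_e
\]
is a contraction. It can be realized by a unitary with ancillas, where a flag qubit $|1\rangle$ indicates success.

Controlled on $e$, we next move the two copies in $e$ to the front. By (\ref{eq:bell}), the flagged part of the state becomes
\[
\sqrt{\frac{2}{3d}}\;\bv\otimes|\phi\rangle\otimes\sum_e|e\rangle\otimes\Pi|\psi'\rangle .
\]
Here $|\psi'\rangle=|A\rangle^{\otimes(k-1)}|B\rangle^{\otimes(k-1)}$, and $\Pi$ projects onto the kernel of the sum $H'=\sum_fF_f$ over the $(k-1)^2$ remaining pairs.

To bound $\|\Pi|\psi'\rangle\|$ we square $H'$, as in \cite{knabe}. Disjoint pairs contribute positive semidefinite terms. For adjacent pairs and any vector $\bu$, we have $|\bu^\dag F_eF_f\bu|\le\|F_e\bu\|\|F_f\bu\|/d$. Hence $F_eF_f+F_fF_e\ge-(F_e+F_f)/d$, and
\[
H'^2\ge\Big(1-\frac{2(k-1)}{d}\Big)H'\ge\frac12H'.
\]
It follows that $I-\Pi\le2H'$. Since $\langle\psi'|H'|\psi'\rangle=(k-1)^2\|\bv\|^2/d$, we have proved the following.

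\begin{proposition}[Parallel Bell projection]\label{prop:bell}
Let $k-1\le d/4$. There is a unitary, independent of $A$ and $B$, whose output on $|A\rangle^{\otimes k}|B\rangle^{\otimes k}|0\rangle$ has flagged part
\[
\frac{k}{\sqrt d}\,\bv\otimes\bz,
\qquad\text{where}\quad
\frac23\Big(1-\frac{2(k-1)^2\|\bv\|^2}{d}\Big)\le\|\bz\|^2\le1 .
\]
\end{proposition}

\section{Multiplication of quantum states}
\label{sec:amp}

To amplify the flagged part we must reflect about the initial state. Doing this copy by copy costs order $k$ queries, which would cancel the gain. However, it is enough to search for one copy that has changed.

In this section $|\Psi\rangle$ is a tensor product of $K$ states, each equal to $|A\rangle$ or $|B\rangle$, and an ancilla state $|0\rangle$. Further ancillas in the state $|0\rangle$ are left out of the notation.

\begin{lemma}\label{lem:reflect}
For $0<\beta\le1/2$, there is a unitary $R$, with its own ancillas and $O(\sqrt K\log(1/\beta))$ queries, such that $R|\Psi\rangle=|\Psi\rangle$ and $\|R\bu+\bu\|\le\beta\|\bu\|$ for all $\bu\perp|\Psi\rangle$.
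\end{lemma}

\begin{proof}
The reflections about the $K+1$ factors of $|\Psi\rangle$ commute. Label their joint eigenspaces by $y\in\{0,1\}^{K+1}$, so that $y=0$ is the line spanned by $|\Psi\rangle$. Applying reflection number $s$, controlled on $s$, takes $O(1)$ queries. On eigenspace $y$ this is the phase oracle of the string $y$.

Grover search \cite{bbht} decides whether $y\ne0$ with $O(\sqrt K\log(1/\beta))$ calls. It never errs on $y=0$, and otherwise errs with probability at most $\beta^2/4$. Run it, change the sign if it reports $y\ne0$, and undo it. The eigenspaces are preserved, so their errors are mutually orthogonal.
\end{proof}

The next step is recursive amplitude amplification \cite{hmw,mnrs}. We include the proof because we need to control the direction of the amplified vector as well as its length.

\begin{proposition}\label{prop:amp}
Let $G$ be a known projector, $\bg=G|\Psi\rangle$ and $0<\epsilon\le1/2$. Let $h\ge0$ be an integer such that $h=0$ or $3^h\|\bg\|\le1/4$. With $K+O(3^h\sqrt K\log(1/\epsilon))$ queries, one can prepare a state $|\Psi_h\rangle$ such that
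\[
\big\|G|\Psi_h\rangle-\lambda\bg\big\|\le\epsilon\lambda\|\bg\|\qquad\text{for some }\lambda\ge3^h/2 .
\]
\end{proposition}

\begin{proof}
Put $\beta_i=\epsilon2^{-i-1}$, so that $\prod_{i\ge1}(1+\beta_i)\le1+\epsilon$. Let $R_i$ be given by Lemma \ref{lem:reflect} with error $\beta_i$, where the ancillas of $R_1,\dots,R_{i-1}$ are counted as part of $|\Psi\rangle$. Define
\[
\mathcal A_0=I,\qquad \mathcal A_{i+1}=\mathcal A_iR_{i+1}\mathcal A_i^\dag(I-2G)\mathcal A_i,
\]
and set $|\Psi_i\rangle=\mathcal A_i|\Psi\rangle$ and $\bg_i=G|\Psi_i\rangle$. The cost of $\mathcal A_h$ is $\sum_{i\le h}3^{h-i}O(\sqrt K\log(1/\beta_i))$, which is as claimed.

The operator $R_{i+1}$ is applied to $|\Psi\rangle-2\mathcal A_i^\dag\bg_i$, and it is exact on the first term. Comparison with the exact reflection gives
\[
\big\|\bg_{i+1}-(3-4\|\bg_i\|^2)\bg_i\big\|\le2\beta_{i+1}\|\bg_i\| .
\]
Hence $\|\bg_i\|\le2\cdot3^i\|\bg\|\le3^{i-h}/2$ for $i<h$. Put $\lambda_i=\prod_{j<i}(3-4\|\bg_j\|^2)$. Every factor is at least 2, and $\lambda_h\ge3^h(1-\frac43\sum_{j<h}\|\bg_j\|^2)\ge3^h/2$. The vectors $\bu_i=\bg_i/\lambda_i$ satisfy $\|\bu_{i+1}-\bu_i\|\le\beta_{i+1}\|\bu_i\|$. Therefore $\|\bu_h-\bg\|\le\epsilon\|\bg\|$.
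\end{proof}

Suppose that we know a lower bound $\mu\le\|\bv\|$. The two propositions combine as follows.

\begin{description}
\item[Algorithm 1: Preparing the quantum state of a product]
\item[Step 1] Set $\nu=1$.
\item[Step 2] Set $k=\lceil\frac14\min\{d,(d/\nu^2)^{1/3}\}\rceil$. Let $h\ge0$ be the largest integer with $3^hk\nu/\sqrt d\le1/4$, or $h=0$ if there is none.
\item[Step 3] Let $S$ be the unitary of Proposition \ref{prop:bell}, and let $G=S^\dag(I\otimes|1\rangle\langle1|)S$. Apply Proposition \ref{prop:amp} to $|\Psi\rangle=|A\rangle^{\otimes k}|B\rangle^{\otimes k}|0\rangle$. Then apply $S$ and measure the flag. If it is 1, output the two front outer registers and stop.
\item[Step 4] Try {\bf Step 3} up to $O(\log(1/\epsilon))$ times. If all attempts fail, halve $\nu$. Return to {\bf Step 2} if $\nu\ge\mu$, and give up otherwise.
\end{description}

\begin{theorem}\label{thm:mult}
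Let $\|A\|_F=\|B\|_F=1$, $\|\Lambda\vc(AB)\|\ge\mu>0$ and $0<\epsilon\le1/2$. Algorithm 1 prepares the quantum state of $\Lambda\vc(AB)$ with fidelity $1-\epsilon$, using
\[
O\Big(\big(d^{1/3}\mu^{-2/3}+\mu^{-1}\big)\log^2(1/\epsilon)\Big)
\]
queries.
\end{theorem}

\begin{proof}
The choice of $k$ gives $k-1\le d/4$ and $(k-1)^2\nu^2/d\le1/16$. As long as $\nu\ge\|\bv\|$, we have $\|\bg\|\le k\nu/\sqrt d$, so Proposition \ref{prop:amp} applies. Any output at such a stage has fidelity at least $1-\epsilon^2$.

Consider the stage with $\|\bv\|\le\nu<2\|\bv\|$. There $\|\bz\|^2\ge1/2$ and $3^hk\nu/\sqrt d>1/12$, so each attempt succeeds with probability bounded below by an absolute constant. The algorithm passes this stage with probability at most $\epsilon/2$. The fidelity is therefore at least $1-\epsilon^2-\epsilon/2\ge1-\epsilon$.

Apart from a factor $\log(1/\epsilon)$, one attempt costs $O(k+\nu^{-1}\sqrt{d/k})=O(d^{1/3}\nu^{-2/3}+\nu^{-1})$. Summing these geometric series over $\nu$ completes the proof.
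\end{proof}

\section{Quantum simulation of Hebb's learning rule}
\label{sec:hebb}

\subsection{Hebb's learning rule}

Let $X=(x_{pi})$ be a real $P\times N$ matrix with $N\ge2$. Hebb's rule sets $w_{ii}=0$ and $w_{ij}=P^{-1}\sum_px_{pi}x_{pj}$ for $i\ne j$. We define the \emph{effective rank} by
\begin{equation}\label{eq:rank}
r(X)=\frac{\|X\|_F^4}{P^2\|W\|_F^2}.
\end{equation}
If $X$ has $q$ equal nonzero singular values and the diagonal of $X^TX$ is negligible, then $r(X)\approx q$.

For binary patterns $x_{pi}=\pm1$, we have $\|X^TX\|_F^2\ge\|X\|_F^4/P=PN^2$, and the diagonal contributes $NP^2$. So every binary $X$ with $P\le N/2$ has $r(X)\le2P$.

By \emph{random patterns} we mean independent uniform signs. Put $M=N(N-1)$, and let $\by$ have the entries $y_{ij}=P^{-1/2}\sum_px_{pi}x_{pj}$ for $i\ne j$. The $y_{ij}$ with $i<j$ are pairwise independent, with $\E y_{ij}^2=1$ and $\E y_{ij}^4\le3$. Thus
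\begin{equation}\label{eq:var}
\E\|\by\|^2=M,\qquad \operatorname{Var}\|\by\|^2\le4M .
\end{equation}
With probability at least $1-16/M$, we therefore have $M/2\le\|\by\|^2\le3M/2$. In that case $2P/3\le r(X)\le4P$.

\subsection{Simulation in quantum computer: the number of queries}

Exchanging the two registers of $|X\rangle$ gives $|X^T\rangle$. So Theorem \ref{thm:mult} applies with $d=P$, $\mu=r^{-1/2}$ and $\Lambda=\sum_{i\ne j}|i,j\rangle\langle i,j|$.

For very large $P$, the usual block encoding of a density matrix \cite{low} is better. Prepare $|X\rangle$ on registers $1,2$ and a maximally entangled state of dimension $N$ on registers $3,4$. Project registers $1,3$ onto $|X\rangle$ and apply $\Lambda$ to registers $2,4$. The result is $(Nr(X))^{-1/2}|W\rangle$, which can be amplified as in \cite{bhmt}. Taking the better of the two methods gives the following.

\begin{corollary}\label{cor:hebb}
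If $r(X)\le r$, then $|W\rangle$ can be prepared with any fixed fidelity below 1 using $O(\min\{(rP)^{1/3}+\sqrt r,\ \sqrt{rN}\})$ queries.
\end{corollary}

\subsection{Simulation in quantum computer: the running time}

So far the unitary $S$ has been free of charge. We now count all gates. As in \cite{ambainis}, we allow one- and two-qubit gates together with random access gates. Such a gate swaps a given qubit with a memory qubit whose address is held in a quantum register. Memory is initially zero, and $\widetilde O$ hides powers of $\log(rPN)$.

\begin{theorem}\label{thm:time}
Suppose that the rows of $X$ have equal norms, that $r(X)\le r$, and that $|X\rangle$ is prepared by a circuit with at most $T_{\rm in}$ gates and qubits. Then $|W\rangle$ can be prepared with any fixed fidelity below 1 using $\widetilde O\big(((rP)^{1/3}+\sqrt r)\,T_{\rm in}\big)$ gates. For binary patterns with $P\le N/2$, this is $\widetilde O(P^{2/3}T_{\rm in})$.
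\end{theorem}

\begin{proof}
We use the notation of Algorithm 1, with $d=P$ and a small constant $\epsilon$. Correctness need only be checked at the stages with $\nu\ge\|\bv\|$.

\emph{The table.} For each value $j$ of an inner register, keep a bucket of the copies of $|B\rangle$ whose inner register holds $j$. A bucket is a complete binary tree with one leaf for each copy, and every node stores the number of members below it. Insertion, deletion, finding the $l$-th member and finding the position of a member are reversible and take $\widetilde O(1)$ gates.

We delete a copy before acting on it and reinsert it afterwards. The table is then always a fixed function of the inner registers, so it does not affect interference. Setting up $|\Psi\rangle$ costs $\widetilde O(kT_{\rm in})$ gates, and each $R_i$ costs $\widetilde O(\sqrt k\,T_{\rm in})$. It remains to replace $S$ by a circuit with $\widetilde O(\sqrt k)$ gates and $\widetilde O(1)$ ancillas.

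\emph{The target vector.} Put $J=\sum_e|e\rangle\otimes F_e$ and $a=\|\bv\|/\sqrt d$. The vector $J|\Psi\rangle$ has norm $ka$. After the outer registers of pair $e$ are swapped to the output, it has $|v\rangle$ as a tensor factor. Separating equal, adjacent and disjoint pairs gives
\begin{equation}\label{eq:second}
\|J^\dag J|\Psi\rangle\|^2\le k^2a^2\Big(1+\frac{2(k-1)}d+(k-1)^2a^2\Big)\le2k^2a^2 .
\end{equation}

\emph{A cheap approximation of $J$.} Let $D_t$ project onto the event that copy $t$ is among the first $L$ members of its bucket. Put $J_0=\sum_{s,t}|s,t\rangle\otimes F_{st}D_t$.

Take a uniform superposition of $(s,l)\in[k]\times[L]$. Look up the $l$-th member $t$ of the bucket named by the inner register of copy $s$ of $|A\rangle$, and flag failure if there is none. Erase $l$ using the position of $t$, and then test $F_{st}$. Since $F_{st}$ vanishes unless the two inner registers agree, this implements the block $J_0/\sqrt{kL}$ with $\widetilde O(1)$ gates.

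The rows of $X$ have equal norms. So in both $|\Psi\rangle$ and $F_{st}|\Psi\rangle$, the inner registers of the copies of $|B\rangle$ are independent and uniform. On either vector, $I-D_t$ has squared norm at most $\binom{k-1}{L}d^{-L}\le4^{-L}$. Hence
\[
\|(J_0-J)|\Psi\rangle\|\le k2^{-L},\qquad\|(J_0^\dag J_0-J^\dag J)|\Psi\rangle\|\le2k^22^{-L}.
\]
Choose $L=\widetilde O(1)$ with $L>4/\epsilon^2$, so that both errors are below $\epsilon ka/10$. By (\ref{eq:second}), we then have $\|J_0^\dag J_0|\Psi\rangle\|\le2\|J_0|\Psi\rangle\|$.

\emph{Removing the factor $\sqrt{kL}$.} We use uniform singular value amplification \cite[Theorem 30]{gslw}. For $\gamma>1$, it makes $O(\gamma\log(\gamma/\epsilon))$ uses of a block and produces a contraction with the same singular vectors. Each singular value at most $1/(2\gamma)$ is multiplied by $\gamma$, up to relative error $\epsilon$. Take $\gamma=\epsilon\sqrt{kL}/2$ and call the result $J_1$.

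Let $\bu$ be the component of $|\Psi\rangle$ on the singular values of $J_0$ above $1/\epsilon$. Then $\|J_0\bu\|\le2\epsilon\|J_0|\Psi\rangle\|$ and $\|\bu\|\le\epsilon\|J_0\bu\|$. Consequently
\[
\Big\|J_1|\Psi\rangle-\frac\epsilon2J_0|\Psi\rangle\Big\|\le7\epsilon\cdot\frac\epsilon2\|J_0|\Psi\rangle\| .
\]
So the flagged part is $(\epsilon/2)J|\Psi\rangle$ up to relative error $O(\epsilon)$. With this circuit in place of $S$, the proof of Theorem \ref{thm:mult} gives fidelity $1-O(\epsilon)$, after a constant factor more attempts. Each attempt takes $\widetilde O((k+3^h\sqrt k)T_{\rm in})$ gates.
\end{proof}

\section{Optimality of the quantum simulation}
\label{sec:lower}

Given a state $|v\rangle\in\C^D$, we adjoin a basis vector $|\bot\rangle$ and use the preparation
\begin{equation}\label{eq:oracle}
O_v=I-(|\bot\rangle-|v\rangle)(\langle\bot|-\langle v|),
\end{equation}
which exchanges $|\bot\rangle$ and $|v\rangle$. It is its own inverse. For real $|v\rangle$ it also equals its transpose and its complex conjugate, so Theorems \ref{thm:random} and \ref{thm:rank} allow those queries too. All measurements are deferred to the end.

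\subsection{Random patterns}

We regard the state of an algorithm as a vector-valued polynomial $f$ in the signs $x_e$, where $e=(p,i)$, with norm $\|f\|^2=\E\|f(X)\|^2$. The multilinear monomials are orthonormal.

Let $\partial_e$ delete $x_e$ from the monomials that contain it and annihilate the others. Multiplication by $x_e$ equals $\partial_e+\partial_e^\dag$. The commutator $z_e=[\partial_e,x_e]$ multiplies each monomial by $\pm1$. Operators with different indices $e$ commute. If $f$ and all $f_e$ have degree at most $t$, then
\begin{equation}\label{eq:degree}
\sum_e\|\partial_ef\|^2\le t\|f\|^2,\qquad
\Big\|\sum_e\partial_e^\dag f_e\Big\|^2\le(t+1)\sum_e\|f_e\|^2 .
\end{equation}
The first inequality counts the variables in a monomial, and the second is its dual. We also need the following consequence of (\ref{eq:overlap}).

\begin{lemma}\label{lem:mono}
If $f_1,\dots,f_P$ have degree at most $t$, then
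\[
\sum_j\Big\|\sum_p\partial_{pj}f_p\Big\|^2\le(P+t)\sum_p\|f_p\|^2 .
\]
\end{lemma}

\begin{proof}
Different degrees are orthogonal, so we may assume that all $f_p$ are homogeneous of degree $s$, with $1\le s\le t$. Identify a monomial with the uniform superposition of the $s!$ orderings of its variables in $(\C^P\otimes\C^N)^{\otimes s}$. Then $\partial_{pj}$ becomes $\sqrt s\,\langle p,j|$ on the first factor.

Put $f=\sum_p|p\rangle_0f_p$. Let $\Phi_{0l}$ be the Bell projector on register 0 and the $\C^P$ part of factor $l$. By symmetry, the left side equals
\[
sP\|\Phi_{01}f\|^2=P\Big\langle f,\sum_{l=1}^s\Phi_{0l}f\Big\rangle .
\]
By (\ref{eq:overlap}) and (\ref{eq:gram}), this is at most $(P+s-1)\|f\|^2$.
\end{proof}

We measure the progress of an algorithm by the operator
\[
C=\sum_{i\ne j}|i,j\rangle\otimes c_{ij},\qquad c_{ij}=P^{-1/2}\sum_p\partial_{pi}\partial_{pj},
\]
where $|i,j\rangle$ is a new register. The next two propositions show that $\|C\psi\|$ grows slowly, and that it must be large in a successful algorithm.

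\begin{proposition}\label{prop:growth}
After $T$ queries to $O_X$, the state $\psi$ has degree at most $2T$, and
\[
\|C\psi\|=O\big(T^{3/2}/P+T/\sqrt{PN}\big).
\]
\end{proposition}

\begin{proof}
Write $O_X=I-YY^\dag$, where $Y=|\bot\rangle-V$ and $V=(PN)^{-1/2}\sum_{p,i}|p,i\rangle x_{pi}$. Then $\|Y\|=\sqrt2$, and a query raises the degree by at most 2. We have
\[
[C,x_{pi}]=P^{-1/2}\sum_{j\ne i}(|i,j\rangle+|j,i\rangle)\otimes\partial_{pj}z_{pi}.
\]
The two orders $|i,j\rangle$ and $|j,i\rangle$ cost at most a factor 2 in norm. Let $f$ have degree at most $t$, and write $f_{pi}$ for its component on $|p,i\rangle$ in the query register. By (\ref{eq:degree}) and Lemma \ref{lem:mono},
\begin{align*}
\|[C,V]f\|^2&\le\frac4{P^2N}\sum_{p}\sum_{i\ne j}\|\partial_{pj}f\|^2\le\frac{4t}{P^2}\|f\|^2,\\
\|[C,V^\dag]f\|^2&\le\frac4{P^2N}\sum_{i\ne j}\Big\|\sum_p\partial_{pj}z_{pi}f_{pi}\Big\|^2\le\frac{4(P+t)}{P^2N}\|f\|^2 .
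\end{align*}
Now $[C,O_X]=[C,V]Y^\dag+Y[C,V^\dag]$. So one query, controlled or not, increases $\|C\psi\|$ by $O(\sqrt T/P+1/\sqrt{PN})$. All other gates commute with $C$, and $C$ annihilates the initial state.
\end{proof}

\begin{proposition}\label{prop:fid}
If the final state $\psi$ of an algorithm has degree at most $t$, then its average fidelity with $|W\rangle$ is
\[
\Fid=O\big(\|C\psi\|^2+t^2/(PN)+1/N\big).
\]
\end{proposition}

\begin{proof}
Let $\psi_{ij}$ be the component of $\psi$ on $|i,j\rangle$ in the output register. All sums below are over pairs with $i\ne j$. By (\ref{eq:var}),
\begin{equation}\label{eq:fid}
\Fid\le\frac{16}M+\frac2M\Big\|\sum y_{ij}\psi_{ij}\Big\|^2 .
\end{equation}
The first term also covers the event $W=0$. As a multiplication operator,
\[
y_{ij}=c_{ij}+m_{ij}+m_{ji}+c_{ij}^\dag,\qquad m_{ij}=P^{-1/2}\sum_p\partial_{pi}^\dag\partial_{pj}.
\]
For the first part, the Cauchy--Schwarz inequality gives $\|\sum c_{ij}\psi_{ij}\|^2\le M\|C\psi\|^2$. For the second part, (\ref{eq:degree}) gives
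\[
\Big\|\sum m_{ij}\psi_{ij}\Big\|^2\le\frac tP\sum_{p,i}\Big\|\sum_{j\ne i}\partial_{pj}\psi_{ij}\Big\|^2
\le\frac{tN}P\sum_p\sum_{i\ne j}\|\partial_{pj}\psi_{ij}\|^2\le\frac{t^2N}P .
\]
The same bound holds for $m_{ji}$. For the last part, let $u,w$ range over ordered pairs. Then
\[
\Big\|\sum_uc_u^\dag\psi_u\Big\|^2=\sum_{u,w}\langle c_w\psi_u,c_u\psi_w\rangle+\sum_{u,w}\langle\psi_u,[c_u,c_w^\dag]\psi_w\rangle .
\]
The first sum is at most $\sum_{u,w}\|c_w\psi_u\|^2\le\|C\psi\|^2$. In $[c_u,c_w^\dag]$ only terms with the same $p$ survive, so its norm is at most 2. It vanishes unless $u$ and $w$ share a neuron, and each $u$ shares a neuron with at most $4N$ pairs. The second sum is therefore at most $8N$. Substituting these bounds into (\ref{eq:fid}) proves the claim.
\end{proof}

Combining the two propositions with Corollary \ref{cor:hebb} for $r=4P$, we obtain the exact order of the cost.

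\begin{theorem}\label{thm:random}
On random patterns, every $T$-query algorithm has average fidelity
\[
O\Big(\frac{T^3}{P^2}+\frac{T^2}{PN}+\frac1N\Big)
\]
with $|W\rangle$. Consequently, for all $P\ge1$ and all $N$ above an absolute constant, $\Theta(\min\{P^{2/3},\sqrt{PN}\})$ queries are necessary and sufficient for average fidelity $2/3$.
\end{theorem}

\begin{remark}
Suppose that $P\le N$ and that only copies of $|X\rangle$ are supplied. Then $\Theta(P)$ copies are necessary and sufficient, while repeating (\ref{eq:bell}) uses order $P^2$. The upper bound follows by repeating Proposition \ref{prop:bell} a constant number of times with $k=\lceil P/8\rceil$.

For the lower bound, note that different monomials have orthogonal coefficients in $\psi=|X\rangle^{\otimes T}$. The monomials containing two given variables have total squared norm at most $T^2/(PN)^2$. Hence $\|C\psi\|^2\le T^2/P^2$, and Proposition \ref{prop:fid} applies.
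\end{remark}

\subsection{Correlated patterns}

For small effective rank we use matrices $X=AB$, where $A$ is $P\times q$ and $B$ is $q\times N$. If $A$ and $B$ are real and random, then $W$ is close to the off-diagonal part of $B^TB$. If they are complex, then $X$ does not even determine $B^TB$. We will show that an algorithm with few queries behaves in almost the same way in both cases.

We say that a random array is of \emph{type $\R$} if its entries are independent and uniform in $\{\pm1\}$. It is of \emph{type $\C$} if they are independent and uniform in $\{\pm1,\pm\mathbf i\}$. Define
\[
\btau_B=\sum_{l=1}^q\btau_l,\qquad\btau_l=\frac1{N\sqrt q}\sum_{i\ne j}b_{li}b_{lj}|i,j\rangle .
\]
Let $|\tau_B\rangle$ be its normalization, chosen arbitrarily if $\btau_B=0$. For both types, the calculation leading to (\ref{eq:var}) gives
\begin{equation}\label{eq:tau}
\E\big(\|\btau_B\|^2-1\big)^2=O(N^{-2}).
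\end{equation}

\begin{lemma}\label{lem:hybrid}
Let an algorithm make $T$ queries to $O_v$, where $|v\rangle$ is the state of a random array with $D$ entries.
\begin{enumerate}
\item[(i)] Its average outputs for the two types differ by $O(T^{3/2}/\sqrt D)$ in trace distance.
\item[(ii)] Suppose the array is the $q\times N$ matrix $B$. Then the average fidelities of the output with $|\tau_B\rangle$ satisfy $\Fid_\R\le\Fid_\C+O\big(T^{3/2}/\sqrt D+\sqrt{(T+1)/N}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each entry $e$ a site with basis $|0\rangle,\dots,|3\rangle$, initially in $|0\rangle$. Let $\zeta_e$ be the cyclic shift $(0\,1\,2\,3)$ of this site, and let $\xi_e$ be the permutation $(0\,1)(2\,3)$. In the state $|0\rangle$, the eigenvalue of $\zeta_e$ is uniform in $\{\pm1,\pm\mathbf i\}$, and that of $\xi_e$ is uniform in $\{\pm1\}$. Substituting the $\zeta_e$ or the $\xi_e$ for the entries in (\ref{eq:oracle}) therefore reproduces the two types on one Hilbert space. Call the resulting unitaries $O^\zeta,O^\xi$ and the final states $\psi^\zeta,\psi^\xi$.

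Say that a vector has weight at most $t$ if it is supported on basis states with at most $t$ nonzero sites. A query raises the weight by at most 2. The difference $\Delta_e=\zeta_e-\xi_e$ has norm at most 2 and annihilates $|0\rangle$. So for vectors of weight at most $t$, as in (\ref{eq:degree}),
\begin{equation}\label{eq:delta}
\sum_e\|\Delta_ef\|^2\le4t\|f\|^2,\qquad\Big\|\sum_e\Delta_e^\dag f_e\Big\|^2\le4(t+1)\sum_e\|f_e\|^2 .
\end{equation}
The two substitutes for $|v\rangle$ differ by $D^{-1/2}\sum_e|e\rangle\Delta_e$. By (\ref{eq:delta}), this operator and its adjoint have norm $O(\sqrt{(t+1)/D})$ on weight at most $t$. The same then holds for $O^\zeta-O^\xi$. Summing over the queries gives $\|\psi^\zeta-\psi^\xi\|=O(T^{3/2}/\sqrt D)$, which proves (i).

For (ii), the overlap of the output with $\btau_B$ is represented by the operator
\[
\mathcal T^\zeta\psi=\frac1{N\sqrt q}\sum_l\sum_{i\ne j}\zeta_{li}^\dag\zeta_{lj}^\dag\psi_{ij},
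\]
or by the analogous operator $\mathcal T^\xi$. We have $\zeta_{li}^\dag\zeta_{lj}^\dag-\xi_{li}\xi_{lj}=\Delta_{li}^\dag\zeta_{lj}^\dag+\Delta_{lj}^\dag\xi_{li}$. The vectors $f_{li}=\sum_{j\ne i}\zeta_{lj}^\dag\psi^\zeta_{ij}$ have weight at most $2T+1$ and satisfy $\sum_{l,i}\|f_{li}\|^2\le qN$. Apply (\ref{eq:delta}) to them, and treat the second term in the same way. This gives
\[
\|(\mathcal T^\zeta-\mathcal T^\xi)\psi^\zeta\|=O\big(\sqrt{(T+1)/N}\big).
\]
Let $Z$ be the spectral projector of the $\xi_e$ for the event $\|\btau_B\|\le2$. Then $\|Z\mathcal T^\xi\|\le2$, so
\[
\|Z\mathcal T^\xi\psi^\xi\|\le2\|\psi^\xi-\psi^\zeta\|+\|(\mathcal T^\xi-\mathcal T^\zeta)\psi^\zeta\|+\|\mathcal T^\zeta\psi^\zeta\| .
\]
By (\ref{eq:tau}), the left side is within $O(1/N)$ of $\sqrt{\Fid_\R}$, and the last term is within $O(1/N)$ of $\sqrt{\Fid_\C}$. Both fidelities are at most 1, so (ii) follows.
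\end{proof}

\begin{theorem}\label{thm:rank}
There is an absolute constant $r_0$ with the following property. For $r_0\le r\le P\le N$, the number of queries needed to prepare $|W\rangle$ with fidelity $2/3$, for every real $P\times N$ matrix $X$ with $r(X)\le r$, is $\Theta((rP)^{1/3})$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:hebb}. For the lower bound, take a correct algorithm with $T$ queries. We may assume $T\le P^{2/3}$. Fix a small constant $\eta$, then a small constant $c\le\eta^2$, and then a large $r_0$. Put $q=\lfloor cr\rfloor$.

Run the algorithm on $O_X$ with $X=AB$, where $A$ and $B$ are independent. If $X=0$, use the identity as the oracle. Let $\Fid_{\R\R},\Fid_{\C\R},\Fid_{\C\C}$ be the average fidelities of the output with $|\tau_B\rangle$, where the subscripts are the types of $A$ and $B$.

The singular values of an $n\times q$ matrix of type $\R$ lie within $O(\sqrt q)$ of $\sqrt n$ with probability at least $1-2e^{-q}$ \cite[Theorem 4.6.1]{vershynin}. So for type $\R$, with probability $1-O(\eta)$,
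\begin{equation}\label{eq:rmt}
\|A^TA/P-I\|\le\eta,\qquad\|B\|\le2\sqrt N .
\end{equation}
A matrix of type $\C$ has the form $\frac{1+\mathbf i}2A_1+\frac{1-\mathbf i}2A_2$, with $A_1,A_2$ of type $\R$. Hence it satisfies $\|A\|\le3\sqrt P$ with probability $1-O(\eta)$.

(1). \emph{The real case.} Under (\ref{eq:rmt}), we have $\|B^T(A^TA/P-I)B\|_F\le4\eta N\sqrt q$. Therefore
\[
\Big\|\frac{\vc(W)}{N\sqrt q}-\btau_B\Big\|\le4\eta,\qquad\|X\|_F^2\le(1+\eta)PqN .
\]
Together with (\ref{eq:tau}), this shows that with probability $1-O(\eta)$ we have $r(X)\le2q\le r$, and $|W\rangle$ is within $O(\eta)$ of $|\tau_B\rangle$. Thus $\Fid_{\R\R}\ge2/3-O(\eta)$.

(2). \emph{The complex case.} Let $\Gamma$ be diagonal, with independent uniform entries in $\{\pm1,\pm\mathbf i\}$. Replacing $(A,B)$ by $(A\Gamma^{-1},\Gamma B)$ preserves their distribution and their product. So it leaves the output $\rho$ unchanged, while it multiplies the $\btau_l$ by independent signs. Hence
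\[
\E\,\btau_B^\dag\rho\,\btau_B=\E\operatorname{tr}\Big(\rho\sum_l\btau_l\btau_l^\dag\Big)
\le\Big(\sum_{l,l'}\E|\btau_l^\dag\btau_{l'}|^2\Big)^{1/2}\le\Big(\frac1q+\frac2{N^2}\Big)^{1/2}.
\]
Here we used $\|\btau_l\|^2\le1/q$, and $\E|\btau_l^\dag\btau_{l'}|^2\le2/(qN)^2$ for $l\ne l'$. By (\ref{eq:tau}), $\Fid_{\C\C}=O(q^{-1/2})$.

(3). \emph{Simulating the oracle.} Put $\bx=\vc(AB)/\sqrt{PqN}$ and $\delta=\big|\|\bx\|^2-1\big|$. We have
\[
\|AB\|_F^2=PqN+\sum_{l\ne l'}(A^\dag A)_{ll'}(BB^\dag)_{l'l}.
\]
Each term of the sum has mean square $PN$, and terms with different sets $\{l,l'\}$ are orthogonal. So $\E\delta\le\sqrt{2/(PN)}\le\sqrt2/P$ for all types.

Suppose that $B$ is known and $\|B\|\le3\sqrt N$. Then $\bx$ is the image of $|A\rangle$ under a known operator of norm at most 3. Since $\sin(\pi/10)<1/3$, one query to $O_A$ prepares a state with flagged part $\sin(\pi/10)\,\bx$. Two rounds of amplitude amplification then give $|X\rangle|0\rangle$ with error $O(\delta)$.

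Run this circuit controlled on a qubit $|-\rangle$, and erase that qubit by testing for $|\bot\rangle$. This prepares $2^{-1/2}(|\bot\rangle-|X\rangle)|0\rangle$ with error $O(\delta)$. The reflection in this vector implements $O_X$ with error $O(\delta)$, using $O(1)$ queries to $O_A$. In the same way, if $A$ is known and $\|A\|\le3\sqrt P$, then $O(1)$ queries to $O_B$ suffice. Over $T$ queries, the expected error is $O(T/P)$.

(4). \emph{Changing the types.} Fix $B$ of type $\R$ satisfying (\ref{eq:rmt}), and apply Lemma \ref{lem:hybrid}(i) to the simulation that queries $O_A$. Averaging over $B$ gives
\[
\Fid_{\R\R}\le\Fid_{\C\R}+O\big(\eta+T/P+T^{3/2}/\sqrt{qP}\big).
\]
Next fix $A$ of type $\C$ with $\|A\|\le3\sqrt P$, and apply Lemma \ref{lem:hybrid}(ii) to the simulation that queries $O_B$. Averaging over $A$ gives
\[
\Fid_{\C\R}\le\Fid_{\C\C}+O\big(\eta+T/P+T^{3/2}/\sqrt{qN}+\sqrt{(T+1)/N}\big).
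\]
Since $T\le P^{2/3}$ and $P\le N$, these estimates together yield
\[
2/3\le O\big(\eta+q^{-1/2}+P^{-1/6}+T^{3/2}/\sqrt{qP}\big),
\]
with an absolute implied constant. For small $\eta$ and large $r_0$, this forces $T=\Omega((qP)^{1/3})$.
\end{proof}

\begin{remark}
In part (1), the diagonal of $B^TB/(N\sqrt q)$ has norm $\sqrt{q/N}\le\eta$. So $|X^TX\rangle$ is also within $O(\eta)$ of $|\tau_B\rangle$, and the same lower bound holds for preparing it. At constant fidelity, Theorem \ref{thm:mult} is therefore optimal for multiplying real $d\times d$ matrices whenever $d^{-1/2}\le\mu\le r_0^{-1/2}$.
\end{remark}

\section{Conclusions}

We have determined the query cost of Hebb's rule on amplitude-encoded data, up to constant factors, for random patterns and for real patterns of given effective rank with $P\le N$. For random patterns, both bounds rest on the overlap $1/P$ between two Bell projectors that share a register. It lets the algorithm test $k^2$ pairs at once, and it limits the progress made by one query.

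Several questions remain open. We have not proved that Theorem \ref{thm:mult} is optimal for $\mu<d^{-1/2}$, nor found the worst-case cost of correlated patterns when $P>N$. Algorithm 1 stores order $P^{2/3}$ copies of $|X\rangle$ on random patterns, and it would be useful to know whether a large memory is necessary for beating amplitude amplification. Finally, a recall step of the network, like a multilayer perceptron, involves products of more than two factors. Their optimal cost is not settled here.

\end{document}
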